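# Minimax analysis of noise amplification in linear estimation, with applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a solution of $A\theta=b$ from $n$ i.i.d. unbiased observations $(A_t,b_t)$ with $\|A_t\|_F\le1$, when the loss is $\|A\theta-b\|_2$. The known bounds for penalized estimators grow at least linearly with the $\ell_1$-norm $R$ of the solution. We ask how much of this growth is unavoidable when the observed residual at the solution has root mean square at most $\sigma\le R$. For consistent systems with at least two equations and $d\ge2$ unknowns, we show that the minimax loss at constant confidence is
$$\frac{\sigma}{\sqrt n}\min\Big\{d^{1/4},\Big(\frac R\sigma\Big)^{1/3}\Big\}+\frac Rn,$$
up to a factor logarithmic in $n$. For possibly inconsistent systems with more equations than unknowns, the minimax excess loss has the same form with both exponents replaced by $1/2$. One estimator attains both rates without knowing $\sigma$, $R$, or whether the system is consistent. In contrast, every estimator that sees only the averages of the observations has worst-case loss of order at least $R/\sqrt n$, even when $\sigma=0$. The cube-root bound applies to regression and to on-policy and realizable off-policy value prediction.

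# Chapter 1. Introduction

Section 1.1 poses the question, and Section 1.2 summarizes the answer and the method. Section 1.3 explains the scope of the work, and Section 1.4 outlines the other chapters.

## 1.1 Problem statement

We observe i.i.d. pairs $(A_t,b_t)\in\mathbb R^{q\times d}\times\mathbb R^q$, $t=1,\dots,n$, with means $A$ and $b$. Following Ávila Pires (2011), we fix a known matrix $M\succ0$ and look for a vector with small loss
$$L(\theta)\doteq\|A\theta-b\|_M .$$
Let $\theta^*$ be a minimizer of $L$. The system is *consistent* if $L(\theta^*)=0$.

Ávila Pires (2011) analyzes Lasso-like estimators computed from the sample averages $\hat A,\hat b$. For bounded observations, that thesis and its sequel (Ávila Pires and Szepesvári, 2012) give excess loss bounds of order at best
$$\frac{1+\|\theta^*\|_1}{\sqrt n},\tag{1.1}$$
with no assumption on the dimension or the conditioning of $A$. The thesis explains the numerator by the expectation that a large $\theta^*$ amplifies the error $\hat A-A$.

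The noise that a vector $\theta$ actually experiences is
$$\sigma(\theta)\doteq\big(\mathbb E\|A_t\theta-b_t\|_M^2\big)^{1/2}.$$
In regression, and in on-policy or realizable value prediction, $\sigma(\theta^*)$ stays bounded however large $\theta^*$ is. This suggests our question: *if $\theta^*$ itself does not amplify the noise, how much must its norm cost an estimator?*

## 1.2 Goals and contributions

### 1.2.1 Bounds

Normalize so that $M=I$ and $\|A_t\|_F\le1$. Suppose that $\|\theta^*\|_1\le R$ and $\sigma(\theta^*)\le\sigma\le R$. The table gives the minimax excess loss at constant confidence, for $d\ge2$ and up to a factor logarithmic in $n$.

| Systems | The estimator sees | Minimax excess loss |
|---|---|---|
| consistent or not | only $\hat A,\hat b$ | $R/\sqrt n$ |
| consistent or not, $q>d$ | the sample | $\frac{\sigma}{\sqrt n}\min\{d^{1/2},(R/\sigma)^{1/2}\}+\frac Rn$ |
| consistent, $q\ge2$ | the sample | $\frac{\sigma}{\sqrt n}\min\{d^{1/4},(R/\sigma)^{1/3}\}+\frac Rn$ |

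The upper bound in the first row is due to Ávila Pires (2011). The other five bounds are proved here, and the upper bounds hold for all $q$ and $d$.

So linear amplification is real for every function of the averages, but it is not a property of the problem. For consistent systems and fixed $\sigma$, the sample size needed to reach loss $\epsilon$ falls from order $R^2/\epsilon^2$ to order $R^{2/3}/\epsilon^2+R/\epsilon$, up to logarithms.

### 1.2.2 Analysis

The estimator has three stages. A ridge regression on the *individual* equations first confines $\theta^*$ to the sum of two sets. One is a linear image of an $\ell_1$-ball, on which the noise is small. The other is an ellipsoid of some effective dimension $\kappa$. Searching the ellipsoid costs $\sigma\sqrt{\kappa/n}$, and this leads to the second row of the table.

For a consistent system we only need a vector with nearly the same image under $A$ as $\theta^*$. The second stage therefore replaces the ellipsoid by a different set, built from an independent estimate of $A^\top$. This set need not contain $\theta^*$, but searching it costs only $\sigma\kappa^{1/4}/\sqrt n$. The third stage performs the search on fresh data.

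Several ingredients are borrowed:

- The penalized search, the exponential grid and the separation of deterministic and stochastic arguments come from Ávila Pires (2011) and Ávila Pires and Szepesvári (2012).
- Multiplying independent estimates of a matrix is the idea behind double sampling (Baird, 1995) and split-sample instruments (Angrist and Krueger, 1995).
- The effective dimension is that of Zhang (2005).
- Our main lower bound hides $s$ nonzero coordinates among $s^2$, which is the critical sparsity in signal detection (Ingster, 1997; Baraud, 2002). A fourth root of the dimension also appears with many weak instruments (Chao and Swanson, 2005).

## 1.3 Motivation

Bounds in terms of the noise at the optimum are familiar in supervised learning (Srebro et al., 2010). For linear systems, the versions we know need $A$ to be invertible and depend on its conditioning (Section 4.3). We keep the main attraction of (1.1), which is that it needs neither.

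Our guarantees have two limitations. The estimator takes the confidence level as an input, so the bounds are not uniform in $\delta$ in the sense of Ávila Pires (2011). They also carry logarithms, so they do not improve on (1.1) when $\sigma$ is comparable to $R$.

## 1.4 Organization

Chapter 2 states the core results. Chapters 3 and 4 apply them and discuss related work, and Chapter 5 concludes. Appendix A covers computation, and Appendix B contains the proofs.

# Chapter 2. Core Results

Section 2.1 gives three deterministic lemmas, and Section 2.2 combines them into an estimator. Section 2.3 gives the lower bounds, and Section 2.4 treats other norms.

**Assumption 2.0.1.** *The pairs $(A_t,b_t)$ are i.i.d., $\mathbb E\|b_t\|_M^2<\infty$, and $\|M^{1/2}A_t\|_F\le F$ almost surely for a known $F>0$.*

After multiplying the observations by $M^{1/2}/F$, we may take $M=I$ and $F=1$. We do so in this chapter and its proofs. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

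Split the sample into three blocks of size $m\doteq\lfloor n/3\rfloor$. Let $\hat A_i,\hat b_i$ be the averages over block $i$, and put
$$E_i\doteq\hat A_i-A,\qquad \nu_i(\theta)\doteq E_i\theta-(\hat b_i-b).$$

## 2.1 Deterministic analysis

The first lemma describes what a ridge regression leaves undetermined.

**Lemma 2.1.1.** *Let $J(\theta)=\|Z\theta-z\|^2$, $\mu>0$, $G=Z^\top Z+\mu I$ and $\theta_\mu=G^{-1}Z^\top z$. Every $\theta=u+v$ can be written as*
$$\theta=\theta_\mu+\mu G^{-1}u+e,\qquad \|e\|_G\le\sqrt{J(\theta)}+\sqrt\mu\|v\|.$$
*Moreover, $\|\theta-\theta_\mu\|_G\le\sqrt{J(\theta)}+\sqrt\mu(\|v\|+\|u\|_1)$.*

The second lemma is the source of the fourth root. It replaces $e$ by a vector in the range of $G^{-1}\hat A_2^\top$.

**Lemma 2.1.2.** *Let $G\succ0$ and $\lambda>0$, and suppose that $\|E_2G^{-1}A^\top\|\le\lambda$. For every $e\in\mathbb R^d$ there is a $y\in\mathbb R^q$ such that*
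$$\big\|A(G^{-1}\hat A_2^\top y-e)\big\|+2\lambda\|y\|\le\sqrt{3\lambda}\,\|e\|_G .$$

The third is the argument of Ávila Pires and Szepesvári (2012, Lemma 3.2), recentered at a vector $\theta_\circ$.

**Lemma 2.1.3.** *Let $\{\theta(\omega)\}$ be a family of vectors with $\|E_3(\theta(\omega)-\theta_\circ)\|\le\mathrm{pen}(\omega)$ for all $\omega$. If $\hat\omega$ minimizes $\|\hat A_3\theta(\omega)-\hat b_3\|+\mathrm{pen}(\omega)$, then for every $\omega$,*
$$L(\theta(\hat\omega))\le L(\theta(\omega))+2\,\mathrm{pen}(\omega)+2\|\nu_3(\theta_\circ)\|.$$

## 2.2 Stochastic analysis

Fix $0<\delta<1$ and set
$$\ell\doteq\ln\frac{2n}\delta,\qquad \varepsilon\doteq2\sqrt{\frac\ell m},\qquad\mu_0\doteq4\varepsilon^2 .$$
Throughout this section we assume $m\ge16\ell$, so that $\mu_0\le1$. Let
$$\Lambda\doteq\big(\{2^k\mu_0:k=0,1,\dots\}\cap[\mu_0,1]\big)\cup\{1\},\qquad \kappa_\mu\doteq\min\{d,1/\mu\}.$$

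### 2.2.1 The estimator

Let $\hat\Gamma\doteq\frac1m\sum_{t\le m}A_t^\top A_t$. For $\alpha\in\{0,1\}$ and $\mu\in\Lambda$, the first block defines
$$J_\alpha(\theta)\doteq\frac1m\sum_{t\le m}\|A_t\theta-b_t\|^2+\frac{\alpha}{\varepsilon^2}\|\hat A_1\theta-\hat b_1\|^2,$$
$$\theta_{\alpha\mu}\doteq\arg\min_\theta\big\{J_\alpha(\theta)+\mu\|\theta\|^2\big\},\qquad G_{\alpha\mu}\doteq\hat\Gamma+\frac\alpha{\varepsilon^2}\hat A_1^\top\hat A_1+\mu I .$$
Write $\theta_\circ$ and $G_\circ$ for the case $\alpha=0$, $\mu=\mu_0$. Using the second block, define
$$D_{0\mu}\doteq G_{0\mu}^{-1/2},\quad\lambda_{0\mu}\doteq2\varepsilon\sqrt{\kappa_\mu},\qquad D_{1\mu}\doteq G_{1\mu}^{-1}\hat A_2^\top,\quad\lambda_{1\mu}\doteq8\varepsilon^2\sqrt{\kappa_\mu}.$$

**Definition 2.2.1.** *For $\omega=(\alpha,\mu,u,y)$, where $u$ and $y$ range over all vectors of the appropriate sizes, let*
$$\theta(\omega)\doteq\theta_{\alpha\mu}+\mu G_{\alpha\mu}^{-1}u+D_{\alpha\mu}y,$$
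$$\mathrm{pen}(\omega)\doteq\sqrt2\,\varepsilon\|\theta_{\alpha\mu}-\theta_\circ\|_{G_\circ}+\varepsilon\sqrt{5\mu}\,\|u\|_1+\lambda_{\alpha\mu}\|y\|.$$
*The estimator is $\hat\theta\doteq\theta(\hat\omega)$, where $\hat\omega$ minimizes $\|\hat A_3\theta(\omega)-\hat b_3\|+\mathrm{pen}(\omega)$.*

### 2.2.2 Performance bounds

The bounds involve an empirical version of $\sigma(\theta)$:
$$\zeta(\theta)^2\doteq J_0(\theta)+\varepsilon^{-2}\big(\|\nu_1(\theta)\|^2+\|\nu_3(\theta)\|^2\big).$$
Since $\mathbb E\|\nu_i(\theta)\|^2\le\sigma(\theta)^2/m$, we have $\mathbb E\,\zeta(\theta)^2\le\frac32\sigma(\theta)^2$.

**Theorem 2.2.2.** *Fix $\theta\in\mathbb R^d$ and let $\zeta=\zeta(\theta)$. Under Assumption 2.0.1, with probability at least $1-\delta$, the following hold for all $\mu\in\Lambda$ and all decompositions $\theta=u+v$.*

1. $L(\hat\theta)\le L(\theta)+16\varepsilon\big[\kappa_\mu^{1/2}(\zeta+\sqrt\mu\|v\|)+\sqrt\mu\|u\|_1\big]$.
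2. *If $A\theta=b$, then $L(\hat\theta)\le16\varepsilon\big[\kappa_\mu^{1/4}(\zeta+\sqrt\mu\|v\|)+\sqrt\mu\|u\|_1\big]$.*
3. *If $\|A_t\theta-b_t\|\le\bar\sigma$ almost surely, then $\zeta\le2\bar\sigma$.*

Optimizing over $\mu$ produces the functions
$$\Psi(\sigma,R)\doteq\min\{\sigma d^{1/2},\ \sigma+\sigma^{1/2}R^{1/2}\},\qquad\Psi_0(\sigma,R)\doteq\min\{\sigma d^{1/4},\ \sigma+\sigma^{2/3}R^{1/3}\}.$$

**Corollary 2.2.3.** *If $\|\theta\|_1\le R$, then on the event of Theorem 2.2.2,*
$$L(\hat\theta)\le L(\theta)+48\varepsilon\,\Psi(\zeta,R)+32\varepsilon^2R.$$
*If also $A\theta=b$, then*
$$L(\hat\theta)\le48\varepsilon\,\Psi_0(\zeta,R)+32\varepsilon^2R.$$

Take $\delta=1/20$ and suppose $\sigma(\theta)\le\sigma$. Markov's inequality gives $\zeta\le\sqrt{30}\,\sigma$ with probability at least $19/20$. Hence, when $A\theta=b$, with probability at least $0.9$,
$$L(\hat\theta)=O\Big(\Psi_0(\sigma,R)\sqrt{\frac{\ln n}n}+\frac{R\ln n}n\Big).\tag{2.1}$$
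Without consistency, the same bound holds for $L(\hat\theta)-L(\theta)$ with $\Psi$ in place of $\Psi_0$. If the residual at $\theta$ is bounded almost surely, part 3 of the theorem gives these rates at any confidence level, with $\ln(2n/\delta)$ in place of $\ln n$.

## 2.3 Lower bounds

**Definition 2.3.1.** *For $0\le\sigma\le R$, let $\mathcal P(\sigma,R)$ be the set of distributions satisfying Assumption 2.0.1, with $M=I$ and $F=1$, for which some minimizer $\theta^*$ of $L$ has $\|\theta^*\|_1\le R$ and $\sigma(\theta^*)\le\sigma$. Let $\mathcal P_0(\sigma,R)$ be its subset of consistent systems.*

In this section estimators may be randomized and may know $\sigma$ and $R$.

**Theorem 2.3.2.** *There is a universal $c>0$ such that the following hold for all $n\ge1$, $d\ge2$, $0\le\sigma\le R$ and every estimator $\tilde\theta$.*

1. *If $q\ge2$, then for some distribution in $\mathcal P_0(\sigma,R)$, with probability at least $1/2$,*
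$$L(\tilde\theta)\ge c\Big(\frac{\Psi_0(\sigma,R)}{\sqrt n}+\frac Rn\Big).$$
2. *If $q\ge d+1$, then for some distribution in $\mathcal P(\sigma,R)$, with probability at least $1/2$,*
$$L(\tilde\theta)-L(\theta^*)\ge c\Big(\frac{\Psi(\sigma,R)}{\sqrt n}+\frac Rn\Big).$$

Together with Corollary 2.2.3, this proves the last two rows of the table. The first row rests on the next result.

**Theorem 2.3.3.** *Let $d\ge2$, $q\ge1$ and $R>0$. Suppose that $\tilde\theta$ depends on the sample only through the averages $\hat A,\hat b$ of all $n$ observations. Then for some distribution in $\mathcal P_0(0,R)$, with probability at least $1/4$,*
$$L(\tilde\theta)\ge\frac{R}{2100\sqrt n}.$$

On the same class, (2.1) is $O(R\ln n/n)$. The averages lose information because they do not show which coefficients are noisy.

## 2.4 Extensions and generalizations

The estimator of Definition 2.2.1 also adapts to other norms of the solution.

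**Corollary 2.4.1.** *Let $1\le p\le2$. If $A\theta=b$ and $\|\theta\|_p\le R$, then on the event of Theorem 2.2.2,*
$$L(\hat\theta)\le64\varepsilon\Big(\zeta+\zeta^{\frac2{p+2}}R^{\frac p{p+2}}+\varepsilon^{1/p}R\Big).$$
*Conversely, let $q,d\ge2$ and $0<\sigma\le R$. For every estimator there is a consistent system with $\|A_t\|_F\le1$, $\|\theta^*\|_p\le R$ and $\sigma(\theta^*)\le\sigma$ on which, with probability at least $1/2$, its loss is at least*
$$\frac{\sigma}{500\sqrt n}\min\Big\{d^{1/4},\Big(\frac R\sigma\Big)^{\frac p{p+2}}\Big\}.$$

For large $n$ and $d$, the amplification exponent is thus $p/(p+2)$: one third for $\ell_1$ and one half for $\ell_2$. For $p>1$ we do not claim that the last term of the upper bound is necessary.

# Chapter 3. Applications to regression

## 3.1 Formulation

Let $(\varphi_t,y_t)$ be i.i.d. with $\|\varphi_t\|_M\le F_1$, $\|\varphi_t\|_2\le F_2$ and $\mathbb Ey_t^2\le V^2$. Put $A_t=\varphi_t\varphi_t^\top$ and $b_t=\varphi_ty_t$. Assumption 2.0.1 holds with $F=F_1F_2$. The system is consistent, and its solutions are the least-squares vectors. Since $\mathbb E(\varphi_t^\top\theta^*-y_t)^2\le\mathbb Ey_t^2$, we have $\sigma(\theta^*)\le F_1V$.

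## 3.2 Consequences and related work

Undoing the normalization in (2.1) shows that, with probability at least $0.9$,
$$L(\hat\theta)=O\Big(F_1\Psi_0(V,F_2\|\theta^*\|_1)\sqrt{\frac\ell n}+F_1F_2\|\theta^*\|_1\frac\ell n\Big).\tag{3.1}$$

We make no optimality claim for regression, where $A\theta-b$ is the gradient of a convex function. Under a uniform bound on the gradient variance and convex sample losses, Foster et al. (2019) make such gradients small with only logarithmic dependence on the norm of the solution. Theorem 2.3.2 shows that a polynomial dependence is necessary for general linear systems.

For regression with errors in the variables, Belloni et al. (2017) prove that the parameter error must grow linearly with $\|\theta^*\|_2$. In their model the noise at the solution itself grows with $\|\theta^*\|_2$, so there is no conflict with our results.

# Chapter 4. Applications to reinforcement learning

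## 4.1 Formulation

Consider a Markov decision process with discount $\gamma<1$ and rewards bounded in absolute value by $r_{\max}$, and put $V=r_{\max}/(1-\gamma)$. We observe i.i.d. transitions $(\varphi_t,r_t,\varphi'_t)$. Here $\varphi_t$ is the feature vector of a sampled state-action pair, and $\varphi_t'$ is that of the next pair under the evaluated policy $\pi$. The system solved by LSTD (Bradtke and Barto, 1996) has
$$A_t=\varphi_t(\varphi_t-\gamma\varphi_t')^\top,\qquad b_t=\varphi_tr_t .$$
Assume $\|\varphi_t\|_M\le F_1$ and $\|\varphi_t-\gamma\varphi_t'\|_2\le F_2$. The residual $A_t\theta-b_t$ is $\varphi_t$ times the temporal-difference (TD) error, up to sign.

## 4.2 Consequences

Suppose first that the problem is *realizable*, meaning that the value function $Q^\pi$ is linear in the features with weights $\theta^*$. Then $A\theta^*=b$ under any sampling distribution, and the TD error at $\theta^*$ is at most $r_{\max}+(1+\gamma)V=2V$. Corollary 2.2.3 and part 3 of Theorem 2.2.2 give the following.

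**Corollary 4.2.1.** *For realizable value prediction, on- or off-policy, and $m\ge16\ell$, the bound (3.1) holds with probability at least $1-\delta$.*

Suppose instead that sampling is on-policy and stationary, with no realizability assumption. Then $\theta^\top A\theta\ge(1-\gamma)\mathbb E(\varphi_t^\top\theta)^2$ for all $\theta$. Every vector in the kernel of $A^\top$ is therefore orthogonal to $b$, so the system is consistent. Applying the inequality to $\theta^*$ gives $\mathbb E(\varphi_t^\top\theta^*)^2\le V^2$, and hence $\sigma(\theta^*)\le2F_1V$. So (3.1) holds with probability at least $0.9$.

Off-policy, the cube root is necessary when the noise is measured in mean square.

**Corollary 4.2.2.** *Let $M=I$, $0<\gamma<1$, $d\ge4$ and $0<\sigma\le R$. For every estimator there is a realizable off-policy problem with $F_1=F_2=1$, $\|\theta^*\|_1\le R$ and mean squared TD error at $\theta^*$ at most $\sigma^2$, on which its loss is at least $c\,\Psi_0(\sigma,R)/\sqrt n$ with probability at least $1/2$. The constant $c>0$ is universal.*

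The values in this construction are not bounded by a constant multiple of $\sigma$. We therefore do not claim that the dependence on $V$ in Corollary 4.2.1 is optimal.

## 4.3 Related work

The closest results are those of Ávila Pires (2011) and Ávila Pires and Szepesvári (2012), which use our loss and are at least linear in the norm of $\theta^*$. Geist et al. (2012) bound the $\ell_\infty$-norm of the residual of a Dantzig-type estimator, also linearly in $\|\theta^*\|_1$. These estimators are functions of $\hat A$ and $\hat b$, so Theorem 2.3.3 applies to them as solvers of general systems.

Mou et al. (2020) and Xia et al. (2024) obtain leading terms governed by the noise at the solution. They bound the error in the solution itself, and their bounds involve the inverse of the system matrix. Amortila et al. (2026) analyze the return estimate of off-policy LSTD with $A$ invertible. One of their bounds has a remainder depending on the smallest singular value of $A$. The other has a factor $\sqrt d$ and an empirical coverage coefficient.

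For on-policy TD(0), Kobeissi and Berthier (2026) prove a fast rate that does not depend on the smallest eigenvalue of the feature covariance. Our lower bounds do not cover the on-policy case.

# Chapter 5. Conclusion

With Frobenius-bounded observations and a fixed noise level at the solution, the $\ell_1$-norm of the solution enters the leading term of the minimax loss in one of three ways. It enters linearly if only the averages are kept. It enters through its square root for general overdetermined systems, and through its cube root for consistent ones.

## 5.1 Future work

1. Can the logarithmic factors be removed, and can the estimator be made independent of $\delta$?
2. How does the exponent move from $1/3$ to $1/2$ as $L(\theta^*)$ grows?
3. Do the same rates hold when the observations come from a single mixing trajectory?

# Appendix A. Algorithmic considerations

For fixed $(\alpha,\mu)$, the objective in Definition 2.2.1 is convex and coercive in $(u,y)$, and minimizing it is a second-order cone program. Computing $\hat\theta$ takes $2|\Lambda|=O(\ln n)$ ridge regressions and as many cone programs. Besides the block averages, only $\hat\Gamma$ and $\frac1m\sum_{t\le m}A_t^\top b_t$ need to be stored.

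# Appendix B. Proofs

## B.1 Deterministic analysis

**Proof of Lemma 2.1.1.** We have
$$\theta-\theta_\mu=G^{-1}(G\theta-Z^\top z)=\mu G^{-1}\theta+G^{-1}Z^\top(Z\theta-z).$$
Thus $e=\mu G^{-1}v+G^{-1}Z^\top(Z\theta-z)$. Both bounds follow from $\|G^{-1/2}Z^\top\|\le1$, $\|\mu G^{-1/2}\|\le\sqrt\mu$ and $\|u\|\le\|u\|_1$. ∎

**Proof of Lemma 2.1.2.** Put $B=AG^{-1/2}$, $g=G^{1/2}e$, $\tau=\sqrt{3\lambda}$ and
$$y=(BB^\top+\tau^2I)^{-1}Bg .$$
Since $x/(x^2+\tau^2)\le1/(2\tau)$ for $x\ge0$, we have $\|y\|\le\|g\|/(2\tau)$. Moreover,
$$A(G^{-1}\hat A_2^\top y-e)=BB^\top y-Bg+AG^{-1}E_2^\top y=-\tau^2y+AG^{-1}E_2^\top y .$$
The left side of the claim is therefore at most $(\tau^2+3\lambda)\|y\|=2\tau^2\|y\|\le\tau\|g\|$. ∎

**Proof of Lemma 2.1.3.** Let $\hat L(\theta)=\|\hat A_3\theta-\hat b_3\|$ and $\Delta=\|\nu_3(\theta_\circ)\|$. For every $\omega$,
$$|\hat L(\theta(\omega))-L(\theta(\omega))|\le\|\nu_3(\theta(\omega))\|\le\mathrm{pen}(\omega)+\Delta .$$
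Hence
$$L(\theta(\hat\omega))\le\hat L(\theta(\hat\omega))+\mathrm{pen}(\hat\omega)+\Delta\le\hat L(\theta(\omega))+\mathrm{pen}(\omega)+\Delta\le L(\theta(\omega))+2\,\mathrm{pen}(\omega)+2\Delta.\qquad∎$$

## B.2 Stochastic analysis

### B.2.1 Concentration

We use two published inequalities.

*Bernstein's inequality in Hilbert spaces* (a consequence of Pinelis, 1994, Theorem 3.4). Let $Z_1,\dots,Z_m$ be independent and centered, with $\|Z_t\|\le K$ and $\mathbb E\|Z_t\|^2\le W$. With probability at least $1-2e^{-\ell}$,
$$\Big\|\frac1m\sum_t Z_t\Big\|\le\sqrt{\frac{2W\ell}m}+\frac{2K\ell}{3m}.$$

*Matrix Bernstein inequality* (Tropp, 2015, Theorem 7.7.1). Let $X_t$ be independent, centered symmetric matrices with $\lambda_{\max}(X_t)\le K$ and $\sum_t\mathbb EX_t^2\preceq W$. For $x\ge\|W\|^{1/2}+K/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_t X_t\Big)\ge x\Big)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(\frac{-x^2/2}{\|W\|+Kx/3}\Big).$$

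Now let $Z_t$ be i.i.d., not necessarily centered, with $\|Z_t\|\le K$ and $\mathbb E\|Z_t\|^2\le W$. The first inequality and Cauchy–Schwarz (note that $2+16/9<4$) give, with probability at least $1-2e^{-\ell}$,
$$\Big\|\frac1m\sum_t Z_t-\mathbb EZ_1\Big\|\le\varepsilon\sqrt{W+K^2\ell/m}.\tag{B.1}$$

Let $\Gamma=\mathbb EA_t^\top A_t$, so that $\operatorname{tr}\Gamma\le1$, and let $S_\mu=\Gamma+\mu I$. On matrices with $d$ rows, define the norm
$$N_\mu(D)\doteq\big(\operatorname{tr}(D^\top\Gamma D)+\mu\|D\|^2\big)^{1/2}.$$
For $\mu\le1$ we have $\operatorname{tr}(\Gamma S_\mu^{-1})\le\kappa_\mu$ and $\kappa_\mu\ge1$. Also $N_\mu(D)^2\le\operatorname{tr}(D^\top S_\mu D)$. Hence, for every matrix $Q$,
$$N_\mu(S_\mu^{-1/2}Q)\le\sqrt{2\kappa_\mu}\,\|Q\|,\qquad N_\mu(S_\mu^{-1/2}Q)\le\|Q\|_F .\tag{B.2}$$

Let $D$ be independent of block $i$, and let $\mu\ge\mu_0$. Apply (B.1), conditionally on $D$, to $Z_t=A_tD$, which satisfies $\|A_tD\|_F\le\|D\|$. With probability at least $1-2e^{-\ell}$,
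$$\|E_iD\|_F\le\varepsilon N_\mu(D).\tag{B.3}$$

**Lemma B.2.1.** *With probability at least $1-8e^{-\ell}/\mu_0$, we have $S_\mu\preceq2G_{\alpha\mu}$ for all $\alpha\in\{0,1\}$ and $\mu\in\Lambda$.*

*Proof.* Let $S=S_{\mu_0}$, $H_t=S^{-1/2}A_t^\top A_tS^{-1/2}$ and $H=\mathbb EH_t$. Then $0\preceq H_t\preceq I/\mu_0$, $H\preceq I$ and $\operatorname{tr}H\le1/\mu_0$.

The matrices $X_t=(H-H_t)/m$ satisfy $\lambda_{\max}(X_t)\le1/m\le1/(16\ell)$ and $\sum_t\mathbb EX_t^2\preceq H/(m\mu_0)$. Let $H'$ be $H$ with one top eigenvalue raised to $1$, and put $W=H'/(m\mu_0)$. Then $\|W\|=1/(16\ell)$ and $\operatorname{tr}W/\|W\|\le2/\mu_0$.

The matrix Bernstein inequality with $x=1/2$ shows that $\Gamma-\hat\Gamma\preceq S/2$, except with probability $8e^{-12\ell/7}/\mu_0$. This says $\Gamma\preceq2\hat\Gamma+\mu_0I$, which implies the claim. ∎

**Lemma B.2.2.** *Fix $\theta$. With probability at least $1-\delta$, part 3 of Theorem 2.2.2 holds, and:*

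*(a) $\|E_3(\theta(\omega)-\theta_\circ)\|\le\mathrm{pen}(\omega)$ for all $\omega$;*

*(b) $\|E_2G_{1\mu}^{-1}A^\top\|\le\lambda_{1\mu}$ for all $\mu\in\Lambda$;*

*(c) $\|E_3(\theta-\theta_\circ)\|\le\sqrt2\,\varepsilon\|\theta-\theta_\circ\|_{G_\circ}$.*

*Proof.* Work on the event of Lemma B.2.1, which depends only on block 1. Fix $(\alpha,\mu)$ and drop these subscripts. The matrix $T=S^{1/2}G^{-1/2}$ has $\|T\|\le\sqrt2$. We apply (B.3) several times, and count the applications at the end.

*The matrices $D$.* If $\alpha=0$, then $D=S^{-1/2}T$. By (B.2), $N(D)\le2\sqrt\kappa$, and (B.3) gives $\|E_3D\|_F\le\lambda_{0\mu}$.

Let $\alpha=1$. Since $G\succeq\varepsilon^{-2}\hat A_1^\top\hat A_1$, we have $\|G^{-1/2}\hat A_1^\top\|\le\varepsilon$. The first part of (B.2) gives
$$N(G^{-1}\hat A_1^\top)=N\big(S^{-1/2}\,TG^{-1/2}\hat A_1^\top\big)\le2\varepsilon\sqrt\kappa .$$
For $i=1,2$, applying (B.3) to the deterministic matrix $S^{-1/2}$ gives $\|E_iS^{-1/2}\|_F\le\varepsilon\sqrt{2\kappa}$. The second part of (B.2) then gives
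$$N(G^{-1}E_i^\top)=N\big(S^{-1/2}\,TT^\top S^{-1/2}E_i^\top\big)\le2\varepsilon\sqrt{2\kappa}\le3\varepsilon\sqrt\kappa .$$
Because $A=\hat A_1-E_1$ and $\hat A_2=A+E_2$, it follows that
$$N(G^{-1}A^\top)\le5\varepsilon\sqrt\kappa,\qquad N(G^{-1}\hat A_2^\top)\le8\varepsilon\sqrt\kappa .$$
The first of these matrices is independent of block 2, and the second is independent of block 3. So (B.3) yields (b) and $\|E_3D\|_F\le\lambda_{1\mu}$.

*The $\ell_1$ term.* Let $P=\mu G^{-1}$, so that $0\prec P\preceq I$. Give its $j$-th column $P_j$ the weight $P_j^\top\Gamma P_j$. Each weight is at most $2\mu^2(G^{-1})_{jj}\le2\mu$, and the weights sum to $\operatorname{tr}(P\Gamma P)\le1$.

Scan the columns, closing a group as soon as its weight reaches $2\mu$. This produces at most $1+1/(2\mu)$ groups, each of weight at most $4\mu$. The submatrix of each group has $N\le\sqrt{5\mu}$. Applying (B.3) to each group gives $\max_j\|E_3P_j\|\le\varepsilon\sqrt{5\mu}$. Thus $\|E_3Pu\|\le\varepsilon\sqrt{5\mu}\|u\|_1$ for all $u$.

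*The offsets.* A vector $x$ satisfies $N_{\mu_0}(x)=\|x\|_{S_{\mu_0}}\le\sqrt2\|x\|_{G_\circ}$. Applying (B.3) to $x=\theta-\theta_\circ$ gives (c). Applying it to $x=\theta_{\alpha\mu}-\theta_\circ$, and adding the two previous steps, gives (a).

*Part 3.* If $\|A_t\theta-b_t\|\le\bar\sigma$, then (B.1) gives $\|\nu_i(\theta)\|^2\le\frac{17}{16}\varepsilon^2\bar\sigma^2$ for $i=1,3$. Hence $\zeta^2\le4\bar\sigma^2$.

*The count.* Each $\mu$ needs at most $9+1/\mu\le10/\mu$ applications, and $\sum_{\mu\in\Lambda}1/\mu\le3/\mu_0$. Three more are needed for (c) and part 3. Including Lemma B.2.1, the failure probability is at most
$$\frac{(2\cdot33+8)e^{-\ell}}{\mu_0}=\frac{74\,m\,e^{-\ell}}{16\ell}\le2ne^{-\ell}=\delta.\qquad∎$$

### B.2.2 Performance bounds

**Proof of Theorem 2.2.2.** Work on the event of Lemma B.2.2. Fix $\mu$ and $\theta=u+v$, and put
$$a_1=\zeta+\sqrt\mu\|v\|,\qquad a_2=\sqrt\mu\|u\|_1 .$$
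Take $\alpha=0$ for part 1 and $\alpha=1$ for part 2. In both cases $J_\alpha(\theta)\le\zeta^2$, because $A\theta=b$ implies $\hat A_1\theta-\hat b_1=\nu_1(\theta)$.

By Lemma 2.1.1,
$$\theta=\theta_{\alpha\mu}+\mu G_{\alpha\mu}^{-1}u+e,\qquad\|e\|_{G_{\alpha\mu}}\le a_1 .$$
Since $G_\circ\preceq G_{\alpha\mu}$ and $\mu_0\le\mu$, the same lemma bounds both $\|\theta-\theta_{\alpha\mu}\|_{G_\circ}$ and $\|\theta-\theta_\circ\|_{G_\circ}$ by $a_1+a_2$. Using (c), we obtain, for $\omega=(\alpha,\mu,u,y)$ with any $y$,
$$\|\nu_3(\theta_\circ)\|\le\|\nu_3(\theta)\|+\|E_3(\theta-\theta_\circ)\|\le\varepsilon a_1+\sqrt2\,\varepsilon(a_1+a_2),$$
$$\mathrm{pen}(\omega)\le2\sqrt2\,\varepsilon(a_1+a_2)+\sqrt5\,\varepsilon a_2+\lambda_{\alpha\mu}\|y\|.$$
By (a), Lemma 2.1.3 applies and gives
$$L(\hat\theta)\le L(\theta(\omega))+2\lambda_{\alpha\mu}\|y\|+\varepsilon(11a_1+13a_2).$$

For part 1, choose $y=G_{0\mu}^{1/2}e$. Then $\theta(\omega)=\theta$ and $2\lambda_{0\mu}\|y\|\le4\varepsilon\kappa_\mu^{1/2}a_1$.

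For part 2, we have $L(\theta(\omega))=\|A(D_{1\mu}y-e)\|$. By (b) and Lemma 2.1.2, some $y$ satisfies
$$L(\theta(\omega))+2\lambda_{1\mu}\|y\|\le\sqrt{3\lambda_{1\mu}}\;a_1\le5\varepsilon\kappa_\mu^{1/4}a_1 .$$
Both parts follow because $\kappa_\mu\ge1$. ∎

**Proof of Corollary 2.2.3.** Take $v=0$. We must bound $\min_{\mu\in\Lambda}(\kappa_\mu^\beta\zeta+\sqrt\mu R)$ for $\beta=1/2$ and $\beta=1/4$.

The choice $\mu=\mu_0$ gives at most $d^\beta\zeta+2\varepsilon R$. If $R\le\zeta$, the choice $\mu=1$ gives at most $2\zeta$. Otherwise, let $\mu_*=(\zeta/R)^{2/(1+2\beta)}$ and take the smallest $\mu\in\Lambda$ with $\mu\ge\mu_*$. Then $\mu\le\max\{\mu_0,2\mu_*\}$, and the expression is at most
$$(1+\sqrt2)\,\zeta^{\frac1{1+2\beta}}R^{\frac{2\beta}{1+2\beta}}+2\varepsilon R.\qquad∎$$

**Proof of the upper bound in Corollary 2.4.1.** Given $\mu$, let $v$ keep the coordinates of $\theta$ of magnitude at most $h=R\mu^{1/(2p)}$, and let $u=\theta-v$. Then $\|u\|_1\le R^ph^{1-p}$ and $\|v\|\le R^{p/2}h^{1-p/2}$. Part 2 of Theorem 2.2.2 gives
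$$L(\hat\theta)\le16\varepsilon\big(\mu^{-1/4}\zeta+2R\mu^{1/(2p)}\big).$$
Choose $\mu$ as in the previous proof, with $\mu_*=(\zeta/R)^{4p/(p+2)}$. ∎

## B.3 Lower bounds

Each proof places a prior on the distribution of the observations. A probability bound that holds under the prior also holds for some fixed distribution. Unused rows and columns are filled with zeros, and we ignore the corresponding coordinates of $\tilde\theta$. Let $\eta=1/(2\sqrt n)$.

### B.3.1 Two auxiliary lemmas

The first lemma says that a weak signal cannot be located.

**Lemma B.3.1.** *Divide $sr$ coordinates into $s$ groups of size $r$. Independently in each group, give $w$ exactly one nonzero entry, with a uniform position and a uniform value in $\{\pm1\}$. Given $w$, let $X_1,\dots,X_n\in\{\pm1\}^{sr}$ have independent entries with $\mathbb EX_{tj}=\eta w_j$. If $\hat u$ is a unit vector computed from $X=(X_t)$ and from randomness independent of $(w,X)$, then*
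$$\mathbb E\langle w,\hat u\rangle^2\le1+\frac s{3r}.$$

*Proof.* Let $\bar w=\mathbb E[w\mid X]$. The groups are independent given $X$, and each group of $w$ has norm one. The posterior covariance is therefore at most $I$, and $\mathbb E\langle w,\hat u\rangle^2\le1+\mathbb E\|\bar w\|^2$.

Fix a group. Put $W_j^\pm=\prod_t(1\pm\eta X_{tj})$ and $Z=\sum_j(W_j^++W_j^-)$, summing over the group. The data of the group have density $Z/(2r)$ with respect to uniform signs, and $\bar w_j=(W_j^+-W_j^-)/Z$.

Since $W_j^+W_j^-=(1-\eta^2)^n\ge3/4$, we have $Z\ge\sqrt3\,r$. Writing $\mathbb E_0$ for expectation under uniform signs,
$$\mathbb E\bar w_j^2=\mathbb E_0\frac{(W_j^+-W_j^-)^2}{2rZ}\le\frac{2(1+\eta^2)^n-2(1-\eta^2)^n}{2\sqrt3\,r^2}\le\frac{e^{1/4}-3/4}{\sqrt3\,r^2}\le\frac1{3r^2}.$$
Summing over the $sr$ coordinates completes the proof. ∎

The second lemma says that a noisy equation penalizes long vectors.

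**Lemma B.3.2.** *Let $z_j=2p_j-1$, where the $p_j$ are i.i.d. $\mathrm{Beta}(n,n)$. Given $z$, let $Y_1,\dots,Y_n$ have independent $\pm1$ entries with $\mathbb EY_{tj}=z_j$. For every vector $x$ and scalar $c$,*
$$\mathbb P\Big(|\langle z,x\rangle-c|\ge\frac{\|x\|}{17\sqrt n}\;\Big|\;Y_1,\dots,Y_n\Big)\ge\frac34 .$$

*Proof.* The posteriors of the $p_j$ are independent Beta laws whose parameters are at least $n$ and sum to $3n$. They are log-concave, and their means lie in $[1/3,2/3]$. Hence each $z_j$ has posterior variance at least $\frac{8/9}{3n+1}\ge\frac2{9n}$.

For $x\ne0$, the variable $\langle z,x\rangle$ is thus log-concave with standard deviation $\varsigma\ge\|x\|\sqrt{2/(9n)}$. A log-concave density on the line with standard deviation $\varsigma$ is at most $1/\varsigma$ (Lovász and Vempala, 2007, Lemma 5.5). So any interval of half-width $\varsigma/8$ has probability at most $1/4$, and $\varsigma/8\ge\|x\|/(17\sqrt n)$. ∎

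### B.3.2 Consistent systems

**Proof of Theorem 2.3.2, part 1, and of the lower bound in Corollary 2.4.1.** Let $\sigma>0$ and $1\le p\le2$, and put
$$s=\Big\lfloor\min\big\{\sqrt{d-1},\,(R/\sigma)^{2p/(p+2)}\big\}\Big\rfloor\ge1,\qquad T=\frac{\sigma\sqrt s}2,\qquad\beta=\frac{\eta T}2 .$$
Draw $(w,X)$ as in Lemma B.3.1 with $r=s$. Independently, draw $(z,Y)$ as in Lemma B.3.2 in dimension $s^2$. Define
$$A_t=\frac12\begin{pmatrix}0&X_t^\top/s\\1&Y_t^\top/s\end{pmatrix},\qquad b_t=\begin{pmatrix}\beta\\0\end{pmatrix},\qquad\theta^*=T\begin{pmatrix}-\langle z,w\rangle/s\\w\end{pmatrix}.$$
For every $(w,z)$ we have $\|A_t\|_F^2=3/4$ and $A\theta^*=b$. Also,
$$\sigma(\theta^*)^2\le\frac{T^2}{2s}\le\sigma^2,\qquad\|\theta^*\|_p\le(s+1)^{1/p}T\le R .$$

Write $\tilde\theta=(x_0,x)$ and $\rho=\|x\|/(s\sqrt n)$. By Lemma B.3.1 and Markov's inequality, $|\langle w,x\rangle|\le4\|x\|$ with probability at least $11/12$. In that case the first equation has residual at least $\beta-\rho$.

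The second equation has residual $|\langle z,x\rangle+sx_0|/(2s)$. Apply Lemma B.3.2 conditionally on all the data and on the estimator's randomness. This residual is at least $\rho/34$ with probability at least $3/4$.

So, with probability at least $2/3$,
$$L(\tilde\theta)\ge\max\Big\{\beta-\rho,\frac\rho{34}\Big\}\ge\frac\beta{35}=\frac{\sigma\sqrt s}{280\sqrt n}\ge\frac\sigma{500\sqrt n}\min\Big\{d^{1/4},\Big(\frac R\sigma\Big)^{\frac p{p+2}}\Big\}.$$
This proves the lower bound in Corollary 2.4.1. For $p=1$, the right side is at least $\Psi_0(\sigma,R)/(1000\sqrt n)$.

For the term $R/n$, use one equation and one unknown. Let $A_t$ be Bernoulli with mean $1/(4n)$, let $\theta^*$ be uniform on $[-R,R]$, and let $b_t=A_t\theta^*$. Then $\sigma(\theta^*)=0$. With probability at least $3/4$, all observations are zero. Given that event, $|\tilde\theta-\theta^*|\ge R/4$ with probability at least $3/4$. Hence $L(\tilde\theta)\ge R/(16n)$ with probability at least $9/16$.

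Part 1 follows by using whichever construction gives the larger bound. ∎

**Proof of Corollary 4.2.2.** Take the two-equation construction above with $p=1$ and $d-2$ unknowns. Build a process with a single action and two sampled states, each drawn with probability $1/2$. State $i\in\{1,2\}$ has features $(e_i,0)\in\mathbb R^2\times\mathbb R^{d-2}$, and its reward is the $i$-th entry of $b$.

From state $i$, draw $\psi$ distributed as the $i$-th row of $A_t$, and move to an absorbing state with features $\phi=(e_i,-\psi)/\gamma$. Give that state the reward $(1-\gamma)\phi^\top(0,\theta^*)$.

The weights $(0,\theta^*)$ satisfy the Bellman equation at every state, so the problem is realizable. We have $\varphi_t-\gamma\varphi_t'=(0,\psi)$. Therefore $F_1=F_2=1$ are valid bounds, and the mean squared TD error is $\sigma(\theta^*)^2/2$. The loss of any weight vector is half the original loss of its last $d-2$ coordinates. Each transition can be simulated from one pair $(A_t,b_t)$, so the previous lower bound applies. ∎

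### B.3.3 Inconsistent systems

**Proof of Theorem 2.3.2, part 2.** If $R>n\sigma$, then $\Psi(\sigma,R)/\sqrt n\le2R/n$, and part 1 suffices. So assume $0<R\le n\sigma$, and let $k=\lfloor\min\{d,R/\sigma\}\rfloor\le n$. If $k<24$, then $\Psi(\sigma,R)\le10\sigma\le10\Psi_0(\sigma,R)$, and part 1 suffices again.

Let $k\ge24$. Draw $(w,X)$ as in Lemma B.3.1 with $s=k$ and $r=1$. With $\beta=\eta\sigma\sqrt k$, define
$$A_t=\frac12\begin{pmatrix}X_t^\top/\sqrt k\\\eta I_k\end{pmatrix},\qquad b_t=\begin{pmatrix}\beta\\0\end{pmatrix}.$$
Then $\|A_t\|_F^2\le\frac14+\frac1{16}$. Write $\theta=(2t/\eta)\hat u$ with $\|\hat u\|=1$, and put $\xi=\langle w,\hat u\rangle/\sqrt k\in[-1,1]$. We have
$$L(\theta)^2=(t\xi-\beta)^2+t^2\ge\frac{\beta^2}{1+\xi^2}.$$
The minimizer is $\theta^*=\sigma w$, with $L(\theta^*)=\beta/\sqrt2$. It satisfies $\|\theta^*\|_1=\sigma k\le R$ and $\sigma(\theta^*)^2\le\sigma^2/4+\beta^2/2\le\sigma^2$.

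For the direction of $\tilde\theta$, Lemma B.3.1 gives $\mathbb E\xi^2\le\frac1k+\frac13\le\frac38$. So $\xi^2\le3/4$ with probability at least $1/2$, and then
$$L(\tilde\theta)-L(\theta^*)\ge\beta\Big(\sqrt{4/7}-\sqrt{1/2}\Big)\ge\frac{\sigma\sqrt k}{42\sqrt n}.$$
Finally, $\sigma\sqrt k\ge\Psi(\sigma,R)/(2\sqrt2)$, and part 1 supplies the term $R/n$. ∎

### B.3.4 Estimators based on averages

**Proof of Theorem 2.3.3.** Use one equation and two unknowns. Draw $(z,Y)$ as in Lemma B.3.2 in dimension two, and let $\bar Y$ be the average of the $Y_t$. Independently, draw $K$ uniformly from $\{1,2\}$, and let $K'$ be the other index. With $h=12/\sqrt n$, define
$$(A_t)_K=\frac{\bar Y_K+h}{20},\qquad(A_t)_{K'}=\frac{Y_{tK'}+h}{20},\qquad b_t=\beta\doteq\frac{0.3R}{\sqrt n}.$$
Given the parameter $(K,\bar Y_K,z_{K'})$, these observations are i.i.d. with $\|A_t\|_F\le1$, and coefficient $K$ is noiseless. The average $\hat A$ has entries $(\bar Y_j+h)/20$ whatever $K$ is. Thus $K$ is independent of $(z,Y,\tilde\theta)$.

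Call the parameter *admissible* if $|\bar Y_K|$ and $|z_{K'}|$ are at most $6/\sqrt n$. Since $\mathbb Ez_j^2\le\frac1{2n}$ and $\mathbb E\bar Y_j^2\le\frac3{2n}$, this fails with probability at most $1/18$.

For an admissible parameter, both entries of $A$ lie in $[0.3/\sqrt n,\,0.9/\sqrt n]$. The vector supported on $K$ that solves the equation then has $\ell_1$-norm at most $R$ and zero noise. So the distribution belongs to $\mathcal P_0(0,R)$. Moreover, $L(\tilde\theta)\ge\beta-1.8\rho$, where $\rho=\max_j|\tilde\theta_j|/\sqrt n$.

With probability at least $1/2$, this maximum is attained at $K'$. Given $K$, $Y$ and $\tilde\theta$, Lemma B.3.2 shows that $L(\tilde\theta)\ge|\tilde\theta_{K'}|/(340\sqrt n)$ with probability at least $3/4$. So, with probability at least $\frac38-\frac1{18}>\frac14$, the parameter is admissible and
$$L(\tilde\theta)\ge\max\Big\{\beta-1.8\rho,\frac\rho{340}\Big\}\ge\frac\beta{613}\ge\frac R{2100\sqrt n}.$$
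Hence some admissible parameter gives this loss with probability at least $1/4$. ∎
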